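# Continuous convex neighbourhood models on finite spaces: a classification of those closed under marginalisation and conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pari mutuel, linear vacuous and constant odds ratio models are balls of suitable distorting functions, and they remain so after marginalising or conditioning. We determine all the distorting functions with these two properties, among those that are defined on every finite space and whose balls are closed, convex and grow continuously from the centre to the whole simplex. Nothing is assumed about how the radius changes. Up to a relabelling of radii, the solutions are ordinal sums of explicit functions generated by rearrangement invariant convex sets, glued along constant odds ratio models. They include an infinite-dimensional family with polytopal balls and the triangle inequality. We also show that any convex model commuting with marginalisation becomes a ball of one of these functions when conditioned on an event of probability at most 1/2, and that this constant is optimal.

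**Keywords:** Neighbourhood models, distorted probabilities, conditioning, pari mutuel model, linear vacuous mixtures, constant odds ratio.

## 1. Introduction

A distortion model replaces a probability measure $P$ by the ball $\{Q \mid d(Q,P)\le\delta\}$ of some distorting function $d$. Such a model is described by a centre and a radius. This economy survives inference only if the marginals and conditionals of a ball are again balls.

Montes, Miranda and Destercke [9, Thms. 5, 9, 14] proved that the pari mutuel (PMM), linear vacuous (LV) and constant odds ratio (COR) models are balls, by exhibiting a distorting function for each. Each family is closed under conditioning, with its own formula for the new radius ([9, Prop. 8], [13, Sec. 6.6]). Later work studied the total variation [10] and Kullback–Leibler [8] models, and the behaviour of several models on product spaces [4]. The vertical barrier models, which contain the PMM, LV and total variation models, were also shown to be neighbourhoods [7] and to be closed under conditioning [12].

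These results treat one family at a time. Here we give a single representation that covers the PMM, LV, COR, vertical barrier and Kullback–Leibler models, and we prove its converse. We work with distorting functions defined on all finite spaces, with closed convex balls that grow continuously from the centre to the simplex. We call such a function *stable* when marginalisation and conditioning send its balls to balls. Our results are the following.

- Up to a relabelling of radii, the stable functions are exactly those given by formula (5) below (Theorem 2). In suitable coordinates there are only two updating laws: the radius is unchanged, or it is divided by the probability of the conditioning event.
- A single convex model that commutes with marginalisation is a ball of some stable function if and only if it is the conditional of another such model on an event of probability $1/2$ (Theorem 4).
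- There is an infinite-dimensional family of stable functions with polytopal balls that satisfy all the axioms of [9] except possibly symmetry (Proposition 7).

The closest converse results known to us are of two kinds. Wasserman [14] characterised density ratio neighbourhoods, that is, COR models, by invariance under marginalisation and updating. There the size of the neighbourhood is preserved, so his result corresponds to the fixed points in our classification. Eichberger, Grant and Lefort [5] determined the 2-monotone capacities whose conditioned core is the core of the conditioned capacity; see also [3]. We assume neither a fixed radius nor 2-monotonicity.

We borrow the term *ordinal sum*, and the idea of cutting an interval at its fixed points, from semigroup theory [11]. Connections between rearrangement invariant norms and imprecise probabilities are developed in [6].

Section 2 fixes the notation and Section 3 states the classification. Section 4 applies it to the models of [9], and Section 5 builds new ones. The proofs are collected in Appendix A.

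## 2. Preliminary concepts

### 2.1. Distortion models

All spaces $\mathcal X,\mathcal Y$ are finite and non-empty. We write $\mathbb P(\mathcal X)$ for the probability measures on $\mathcal X$ and $\mathbb P^*(\mathcal X)$ for the strictly positive ones. The letter $P$ always denotes a strictly positive measure, and $Q/P$ is the function $x\mapsto Q(x)/P(x)$. Compact sets of measures carry the Hausdorff metric of the supremum norm.

A *distorting function* assigns a value $d(Q,P)\in[0,\infty]$ to every $Q\in\mathbb P(\mathcal X)$ and $P\in\mathbb P^*(\mathcal X)$, for every $\mathcal X$. We put
$$B_d^\delta(P)=\{Q\in\mathbb P(\mathcal X)\mid d(Q,P)\le\delta\},\qquad \mathcal B_d(P)=\{B_d^\delta(P)\mid\delta\in[0,\infty]\}.$$
Unlike [9], we allow balls to reach the boundary of the simplex.

**Definition 1.** The function $d$ is *admissible* if, for every $P$, its balls are closed and convex, $B^0_d(P)=\{P\}$, and $\delta\mapsto B^\delta_d(P)$ is continuous on $[0,\infty]$. Two functions $d,d'$ are *equivalent* if $\mathcal B_d(P)=\mathcal B_{d'}(P)$ for every $P$.

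We keep the labels of [9] for the following properties of $d$ on strictly positive measures: positive definiteness (Ax.1), the triangle inequality (Ax.2), symmetry (Ax.3), quasi-convexity (Ax.4) and continuity (Ax.5).

For $\kappa\in[1,\infty]$, the COR model is
$$C_\kappa(P)=\{Q\mid\omega(Q,P)\le\kappa\},\qquad\text{where }\ \omega(Q,P)=\frac{\max Q/P}{\min Q/P}.$$
In the notation of [9], $d_{COR}=1-1/\omega$. The extreme cases are $C_1(P)=\{P\}$ and the vacuous model $C_\infty(P)=\mathbb P(\mathcal X)$.

### 2.2. Marginalising and conditioning

Let $M\subseteq\mathbb P(\mathcal X)$. For a surjection $\pi:\mathcal X\to\mathcal Y$, possibly a bijection, $\pi M$ is the set of image measures $\pi Q$ with $Q\in M$. For $\emptyset\ne B\subseteq\mathcal X$, we let $M|B\subseteq\mathbb P(B)$ be the closure of $\{Q(\cdot|B)\mid Q\in M,\ Q(B)>0\}$. This is conditioning by regular extension, on all gambles.

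**Definition 2.** An admissible $d$ is *stable* if, for every $P$ and every $M\in\mathcal B_d(P)$,

- **(M)** $\pi M\in\mathcal B_d(\pi P)$ for every surjection $\pi$;
- **(C)** $M|B\in\mathcal B_d(P(\cdot|B))$ for every non-empty event $B$.

We also need a name for one model of a fixed size, considered at all centres.

**Definition 3.** A *rule* $N$ assigns to every $P\in\mathbb P^*(\mathcal X)$, for every $\mathcal X$, a non-empty closed convex set $N(P)\subseteq\mathbb P(\mathcal X)$, in such a way that $\pi N(P)=N(\pi P)$ for every surjection $\pi$.

Inclusion and convergence of rules are understood pointwise in $P$. For $b\in(0,1)$, let $(bP,1-b)$ be the measure on $\mathcal X\cup\{*\}$ that equals $bP$ on $\mathcal X$, and put
$$T_bN(P)=N(bP,1-b)\,|\,\mathcal X,\qquad T_1N=N.$$
By Lemma 9 below, $T_bN$ is a rule. It is the result of conditioning $N$ on any event of probability $b$.

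## 3. Stable distortion models: general setting

### 3.1. Generators

A *step function* is a finite linear combination of indicators of bounded intervals $[r,s)\subset[0,\infty)$. Two step functions are *rearrangements* of each other if they take each non-zero value on sets of the same length.

Given weights $w\in(0,\infty)^{\mathcal X}$ and a function $z\in[0,\infty)^{\mathcal X}$, choose disjoint intervals $I_x$ of lengths $w(x)$ and put
$$[z]_w=\sum_{x\in\mathcal X}(z(x)-1)\,1_{I_x}.$$

**Definition 4.** A *generator* is a set $K$ of step functions $u\ge-1$, containing $0$, such that:

- **(G1)** $K$ is convex and closed under rearrangements;
- **(G2)** $\theta u\in K$ for every $u\in K$ and every step function $\theta$ with values in $[0,1]$;
- **(G3)** $K(w):=\{z\mid[z]_w\in K\}$ is compact for every $w$.

For instance, the step functions $u\geq-1$ in the unit ball of any Lebesgue, Orlicz or Lorentz norm form a generator. For $t>0$ we define
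$$N^K_t(P)=\{Q\mid\lambda Q/P\in K(P/t)\text{ for some }\lambda>0\},\tag{1}$$
$$d_K(Q,P)=\inf\{t>0\mid Q\in N^K_t(P)\},\tag{2}$$
with $\inf\emptyset=\infty$. The function
$$r_K(L)=\sup\{z_1/z_2\mid(z_1,z_2)\in K(L,L),\ z_1>0\}\in[1,\infty]\tag{3}$$
is non-increasing by (G1) and (G2). The *type* of $K$ is the pair $(a,a')$, where $a=\lim_{L\to\infty}r_K(L)$ and $a'=\lim_{L\to0}r_K(L)$.

**Proposition 1.** *Let $K$ be a generator of type $(a,a')$. Each $N^K_t$ is a rule, and for every non-empty event $B$,*
$$N^K_t(P)\,|\,B=N^K_{t/P(B)}(P(\cdot|B)).\tag{4}$$
*The map $t\mapsto N^K_t$ is non-decreasing and continuous. It tends to $C_a$ as $t\to0$ and to $C_{a'}$ as $t\to\infty$. In particular, $N^K_t(P)=B^t_{d_K}(P)$ for $0<t<\infty$.*

### 3.2. The classification

A generator thus joins two COR models. We now concatenate such pieces.

**Definition 5.** Let $F\subseteq[1,\infty]$ be a closed set containing $1$ and $\infty$. The components of its complement are called *gaps*. For each gap $J=(a,a')$, take a generator $K_J$ of type $(a,a')$ and an increasing bijection $\psi_J:[0,\infty]\to[\log a,\log a']$. The *ordinal sum* of these data is
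$$d(Q,P)=\begin{cases}\psi_J\big(d_{K_J}(Q,P)\big)&\text{if }a<\omega(Q,P)\le a'\text{ for a gap }J=(a,a'),\\ \log\omega(Q,P)&\text{otherwise.}\end{cases}\tag{5}$$

Our main result is the following.

**Theorem 2.** *Every ordinal sum is stable. Conversely, every stable distorting function is equivalent to an ordinal sum.*

The balls of (5) are the sets $C_\kappa(P)$ with $\kappa\in F$ and the sets $N^{K_J}_t(P)$. Conditioning on $B$ preserves $\kappa$ in the first case and replaces $t$ by $t/P(B)$ in the second. Every closed set $F$ containing $1$ and $\infty$ occurs (Example 2).

**Proposition 3.** *Two equivalent ordinal sums have the same set $F$, and for each gap $J$ their functions $d_{K_J}$ differ by a positive constant factor. Moreover, a generator $K$ of type $(1,a')$ is determined by $d_K$.*

### 3.3. Representing a single model

We next determine which individual models can be balls of a stable function.

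**Theorem 4.** *For a rule $N$, the following are equivalent.*

- *(a) There is a stable $d$ such that $N(P)\in\mathcal B_d(P)$ for every $P$.*
- *(b) $N=N^K_1$ for some generator $K$.*
- *(c) $N=T_{1/2}N'$ for some rule $N'$.*
- *(d) For every $P$ and $Q\in N(P)$ there is $c\in[\min Q/P,\max Q/P]$ such that, for every event $A$, the measure $Q(\cdot\cap A)+cP(\cdot\cap A^c)$ is a non-negative multiple of an element of $N(P)$.*

*In particular, $T_bN'$ has these properties for every rule $N'$ and every $b\le1/2$.*

The constant $1/2$ cannot be increased.

**Example 1.** Consider the rule $N'(P)=\{Q\mid P/2\le Q\le3P/2\}$. Let $b\in(1/2,1)$ and $\gamma=(1-b)/(2b)<1/2$.

Let $z$ have minimum $1/2$ and maximum $3/2$. By Lemma 9(a), $zP$ is proportional to an element of $T_bN'(P)$ exactly when $bP(z)+(1-b)c'=1$ for some $c'\in[1/2,3/2]$, where $P(z)$ is the expectation of $z$. This is equivalent to
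$$|P(z)-1|\le\gamma .$$
For $0<\varepsilon<1/2-\gamma$, take
$$z=\left(\tfrac32,\tfrac32,\tfrac12,\tfrac12\right),\qquad P=\left(\varepsilon,\ \tfrac12+\gamma-\varepsilon,\ \tfrac14-\tfrac\gamma2,\ \tfrac14-\tfrac\gamma2\right).$$
Then $P(z)=1+\gamma$. If $T_bN'$ satisfied (d), some $c\in[1/2,3/2]$ could replace any one coordinate of $z$. Replacing the third coordinate forces $c=1/2$. Replacing the second then gives the expectation $1/2+\varepsilon<1-\gamma$, a contradiction. ♦

## 4. Pari mutuel, linear vacuous and constant odds ratio models

### 4.1. Generators and conditioning

The COR model is the ordinal sum with $F=[1,\infty]$. The PMM and LV models have $F=\{1,\infty\}$ and arise from the generators
$$K_{p,q}=\Big\{u\ge-1\ \Big|\ \int u^+\le p,\ \int u^-\le q\Big\},\qquad p,q\in[0,\infty).$$

**Proposition 5.** *If $qt\ge1$, then $N^{K_{p,q}}_t$ is vacuous. If $qt<1$, then*
$$N^{K_{p,q}}_t(P)=\Big\{Q\ \Big|\ Q(A)\ge\frac{P(A)-qt}{1+(p-q)t}\quad\forall A\subseteq\mathcal X\Big\}.$$

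These are the vertical barrier models. Three cases are listed below, with $\delta$ the usual parameter of each model.

| Model | $(p,q)$ | $t$ |
|---|---|---|
| Pari mutuel | $(0,1)$ | $\delta/(1+\delta)$ |
| Linear vacuous | $(1,0)$ | $\delta/(1-\delta)$ |
| Total variation | $(1,1)$ | $\delta$ |

In the first two rows, (2) gives $d_K=d_{PMM}/(1+d_{PMM})$ and $d_K=d_{LV}/(1-d_{LV})$, which recovers Theorems 5 and 9 of [9]. The two different updating formulas [9, Eqs. (16), (19)] both become $t\mapsto t/P(B)$.

### 4.2. Transformed probabilities

Let $h:[0,1]\to[0,1]$ be convex and non-decreasing, with $h(0)=0$ and $h(1)=1$. By [9, Prop. 2], the set
$$N_h(P)=\{Q\mid Q(A)\ge h(P(A))\quad\forall A\subseteq\mathcal X\}$$
is a ball of some premetric. Theorem 4 tells us when that premetric can be chosen stable.

**Corollary 6.** *For $h$ as above, $N_h$ is a rule. It satisfies the conditions of Theorem 4 if and only if $h(s)=\max\{0,\beta s-\alpha\}$ on $[0,1)$, for some $\beta>0$ and $0\le\alpha\le\beta\le1+\alpha$. The rule $T_bN_h$ satisfies them for every such $h$ whenever $b\le1/2$.*

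The affine form agrees with the one found in [5], although here the other balls of $d$ need not be cores of capacities. The COR model restricted to events [9, Thm. 18] has $h(s)=(1-\delta)s/(1-\delta s)$ with $0<\delta<1$. Hence no stable function has it as a ball at every centre.

## 5. New stable models

Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$ and $f(z)\to\infty$ as $z\to\infty$. Then $K_f=\{u\geq-1\mid\int f(1+u)\le1\}$ is a generator, and (2) becomes
$$d_f(Q,P)=\inf_{\lambda>0}\ \sum_{x\in\mathcal X}P(x)\,f\!\left(\lambda\frac{Q(x)}{P(x)}\right).\tag{6}$$
Divergences minimised over a scale factor appear, for a different purpose, in [2].

**Example 2.** The choice $f(z)=z\log z-z+1$ gives $d_f(Q,P)=1-e^{-KL(Q\|P)}$, and hence the Kullback–Leibler balls.

Given $1\le a<a'\le\infty$, let $f(z)=(z-a)^+$ for $1\le z\le a'$ and $f(z)=\infty$ otherwise. Then $r_{K_f}(L)=\min\{a',a+1/L\}$, so $K_f$ has type $(a,a')$. Thus every gap in Definition 5 can be filled. ♦

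The function $d_{LV}$ has polytopal balls and satisfies Ax.1, Ax.2, Ax.4 and Ax.5 [9, Sec. 5]. An infinite-dimensional family of stable functions shares all these properties.

**Proposition 7.** *Let $f:[0,\infty)\to[0,\infty)$ be a maximum of finitely many affine functions, with $f(z)=0$ exactly when $z=1$. There is $\gamma\in(0,1]$, depending only on $f$, such that $d_f^{\gamma}$ is stable, has polytopal balls, and satisfies Ax.1, Ax.2, Ax.5 and, in each argument, Ax.4. Two such functions $f$ give equivalent distorting functions only if they are proportional.*

The simplest example is $f(z)=|z-1|$, for which $d_f(Q,P)=\inf_{\lambda>0}\|\lambda Q-P\|_1$.

## 6. Conclusions

The PMM, LV and COR models are instances of one construction. Up to equivalence, that construction exhausts the admissible distorting functions closed under marginalisation and conditioning. The COR models are the fixed points of conditioning, and generators describe the paths between them.

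The classification uses continuity in the radius and the availability of all finite spaces. We make no claim about functions defined only on spaces of bounded size. We also leave open which ordinal sums are equivalent to a symmetric distance.

## Appendix A. Proofs

For weights $w$, let $|w|=\sum_xw(x)$. Given a rule $N$, let $\widehat N(w)$ be the closed convex cone of functions $z\ge0$ such that $zw$ is a non-negative multiple of an element of $N(w/|w|)$. By Definition 3, membership is preserved when we *merge* points, adding their weights and replacing their values by the weighted mean.

Part (b) of the next lemma shows that we may also *split* a point into several points with the same value. It is a finite form of a familiar property of law-invariant convex sets (see [1]).

**Lemma 8.** *Let $N$ be a rule.*

- *(a) If $Q\in N(P)$ and $Q(x)/P(x)>Q(y)/P(y)$, then moving any sufficiently small amount of mass from $x$ to $y$ gives an element of $N(P)$.*
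- *(b) For every surjection $\pi$, we have $z\in\widehat N(\pi P)$ if and only if $z\circ\pi\in\widehat N(P)$.*

*Hence $P\in N(P)$, and membership of $z$ in $\widehat N(P)$ depends only on the distribution of $z$ under $P$.*

*Proof.* (a) Put $\varepsilon=P(x)/k$ and $m=\lfloor P(y)/\varepsilon\rfloor$. As $k\to\infty$ we have $k/m\to P(x)/P(y)$, so we can fix $k$ with $Q(x)/k>Q(y)/m$.

Refine $P$ to a measure $P'$ by dividing $x$ into $k$ points of probability $\varepsilon$, and $y$ into $m$ such points and possibly one remainder. Then $Q$ is the marginal of some $Q'\in N(P')$. Some piece of $x$ has $Q'$-mass at least $Q(x)/k$, and some $\varepsilon$-piece of $y$ has $Q'$-mass at most $Q(y)/m$.

Exchanging these two pieces preserves $P'$, and hence $N(P')$. After marginalising, a positive mass has moved from $x$ to $y$. Convexity gives all smaller amounts.

(b) The "if" part is merging. Conversely, let $Q\in N(\pi P)$, and minimise $\sum_xQ'(x)^2/P(x)$ over the non-empty compact set $\{Q'\in N(P)\mid\pi Q'=Q\}$. If $Q'/P$ took two values on a fibre of $\pi$, a small transfer as in (a) would decrease the sum. So the minimiser satisfies $Q'/P=(Q/\pi P)\circ\pi$.

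The last assertions follow by taking $\pi$ constant, and by taking for $\pi$ the map $z$ onto its range. ∎

Since $N(P)$ is convex and contains $P$, its strictly positive elements are dense in it.

Part (d) of the next lemma is a version of Wasserman's characterisation [14]. We prove it because we condition only on events of one fixed probability.

**Lemma 9.** *Let $N$ be a rule and $b,b'\in(0,1)$.*

- *(a) $z\in\widehat{T_bN}(P)$ if and only if $(z,c)\in\widehat N(bP,1-b)$ for some $c\ge0$. One can take $c\in[\min z,\max z]$.*
- *(b) $T_bN$ is a rule, $N\subseteq T_bN$, $T_bT_{b'}=T_{bb'}$, and $N(P)|B=T_{P(B)}N(P(\cdot|B))$.*
- *(c) $T_bN$ is continuous in $N$, and continuous in $b\in(0,1]$.*
- *(d) The $C_\kappa$ are rules, depend continuously and strictly increasingly on $\kappa$, and satisfy $T_bC_\kappa=C_\kappa$. If $T_bN=N$ for one $b<1$, then $N=C_\kappa$ for some $\kappa$.*

*Proof.* (a) Let $z\ne0$, and suppose that the closed interval $\{c\mid(z,c)\in\widehat N(bP,1-b)\}$ is non-empty.

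Suppose its least element $c$ exceeds $\max z$. By Lemma 8(a) and convexity, we can move small masses from $*$ to the points $x$, in proportion to $z(x)P(x)$. This gives an element $((1+\eta)z,c')$ of the cone with $\eta>0$ and $c'<c$. Dividing by $1+\eta$ contradicts minimality. If the interval lay below $\min z$, the opposite transfers would contradict the maximality of its greatest element. So the interval meets $[\min z,\max z]$.

If $P(z)=1$, then $1\le\max z\le1/\min P$. Therefore every conditional on $\mathcal X$ of an element of $N(bP,1-b)$ is also the conditional of an element $Q$ with
$$Q(\mathcal X)\ge b\min P.\tag{7}$$
The set of conditionals is thus a continuous image of a compact set, and taking its closure adds nothing. This proves (a).

(b) By (a), $T_bN(P)$ is convex. It commutes with surjections, as we see by extending them with $*\mapsto*$.

If $z\in\widehat N(P)$, splitting gives $(z,z)\in\widehat N(bP,(1-b)P)$. Merging the second copy gives $z\in\widehat{T_bN}(P)$.

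By (a), $z$ lies in the cone of $T_bT_{b'}N$ at $P$ if and only if $(z,c,c')\in\widehat N(bb'P,\,b'(1-b),\,1-b')$ for some $c,c'$. By merging or splitting, this is equivalent to $z\in\widehat{T_{bb'}N}(P)$. The last formula follows by merging $B^c$ into one point.

(c) Suppose that $N_k(bP,1-b)\to N(bP,1-b)$. Conditioning is continuous at every $Q$ with $Q(\mathcal X)>0$, so each element of $T_bN(P)$ is a limit of elements of $T_bN_k(P)$. By (7) and compactness, each cluster point of elements of $T_bN_k(P)$ belongs to $T_bN(P)$. This proves continuity in $N$.

Now let $Q\in T_bN(P)$ and $z=Q/P$, and take $c\le1/\min P$ as in (a). Split $*$ into points of weights $(1-b)P(x)$, and merge each with the corresponding $x$. We obtain $bz+(1-b)c\in\widehat N(P)$. Thus $(1-\eta)Q+\eta P\in N(P)$ for some $0\le\eta\le(1-b)/(b\min P)$.

So the distance between $N(P)$ and $T_bN(P)$ is at most $(1-b)/(b\min P)$, for every rule $N$. Together with $T_bT_{b'}=T_{bb'}$, this gives continuity in $b$.

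(d) The set $C_\kappa(P)$ is the convex hull of the normalisations of $(1_A+\kappa^{-1}1_{A^c})P$, for $A\ne\emptyset$. So it is closed, convex and continuous in $\kappa$, and it increases strictly when $|\mathcal X|\geq2$.

Merging and restricting do not increase $\max z/\min z$. Splitting, or adjoining a value in $[\min z,\max z]$, preserves this ratio. Hence $C_\kappa$ is a rule fixed by $T_b$.

Suppose that $T_bN=N$. Let $\kappa$ be the supremum of $\omega(Q,P')$ over all $P'$ and all $Q\in N(P')$, so that $N\subseteq C_\kappa$. If $\kappa=1$ we are done. Otherwise let $1\le\kappa'<\kappa$, and choose $z\in\widehat N(P')$ and points $y_1,y_2$ with $z(y_1)>\kappa'z(y_2)$. Fix $k$ with $b^k<\min P'$.

Given $P\in\mathbb P^*(\mathcal X)$ and $A\subseteq\mathcal X$, split off pieces of weights $b^kP(x)$, from $y_1$ when $x\in A$ and from $y_2$ when $x\notin A$. Conditioning on the union of these pieces gives
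$$z(y_1)1_A+z(y_2)1_{A^c}\in\widehat{T_{b^k}N}(P)=\widehat N(P).$$
By convexity, $\widehat N(P)$ contains the cube $[z(y_2),z(y_1)]^{\mathcal X}$, so $C_{\kappa'}\subseteq N$. Now let $\kappa'\uparrow\kappa$. ∎

Call a finite union of bounded intervals $[r,s)\subset[0,\infty)$ an *elementary set*. A function with finitely many steps on a non-empty elementary set can be regarded as a function on a finite space, weighted by lengths. By Lemma 8, whether it belongs to $\widehat N$ does not depend on the partition used.

For $L>0$, let $G(N,L)$ be the set of step functions $u\ge-1$ such that $(1+u)|_A\in\widehat N$ for every elementary set $A$ of length $L$.

**Lemma 10.** *The set $G=G(N,L)$ contains $0$ and satisfies (G1) and (G2), and every $G(w)$ is closed. If $N\ne C_\infty$, then $G$ is a generator.*

*Proof.* The cones of $N$ are closed and convex, contain the constants, and depend only on distributions. This gives $0\in G$, (G1) and closedness.

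For an elementary set $E$, the restriction of $u1_E$ to $A$ has the same distribution as the restriction of $u$ to $(A\cap E)\cup A'$, where $A'$ is a distant interval of the same length as $A\setminus E$. So $u1_E\in G$ whenever $u\in G$, and (G2) follows by convexity.

If some $G(w)$ is unbounded, then by (G2) there is an interval $I$ with $m1_I\in G$ for all $m>0$. Averaging disjoint translates and applying (G2), we find that $G$ contains every non-negative step function. Then $\widehat N(P)$ contains every $z\ge1$, so $N=C_\infty$. ∎

An *orbit* is a family of rules $(R_t)_{t>0}$ with $T_bR_t=R_{t/b}$ for all $t>0$ and $b\in(0,1]$.

**Lemma 11.** *Every orbit is non-decreasing and continuous, and converges to COR rules as $t\to0$ and as $t\to\infty$. Unless $R_t=C_\infty$ for all $t$, there is a generator $K$ with $R_t=N^K_t$ for all $t$.*

*Proof.* Monotonicity and continuity follow from Lemma 9(b,c). The two monotone limits exist, and they are rules because marginalisation is continuous. They are fixed by $T_{1/2}$ by Lemma 9(c), so they are COR rules by Lemma 9(d).

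Suppose that some $R_t$ is not vacuous. By Lemma 10,
$$K=\bigcap_{L>0}G(R_{1/L},L)$$
is a generator. Taking $L=1/t$ shows that $N^K_t\subseteq R_t$.

Conversely, let $z\in\widehat R_t(P)$ be strictly positive. For $L>1/t$, put
$$\Gamma_L=\{c\in[\min z,\max z]\mid(z,c)\in\widehat R_{1/L}(P/t,\ L-1/t)\}.$$
This set is compact. It is non-empty by Lemma 9(a), since $T_{1/(tL)}R_{1/L}=R_t$. Splitting the last point and conditioning shows that $\Gamma_{L'}\subseteq\Gamma_L$ for $L'>L$. Hence some $c>0$ lies in every $\Gamma_L$.

Let $u=[z/c]_{P/t}$, with the intervals $I_x$ filling $[0,1/t)$. Then $(1+u)|_{[0,L)}\in\widehat R_{1/L}$ for all $L>1/t$. Any elementary set $A$ of length $\ell>0$ lies in such an interval, and conditioning on it gives $(1+u)|_A\in\widehat R_{1/\ell}$. So $u\in K$.

Thus $N^K_t(P)$ contains the strictly positive elements of $R_t(P)$, and it remains to see that it is closed. This holds for every generator. Indeed, if $z\in K(w)$ and $0<\max z<1$, then $z/\max z$ lies between $z$ and $1$, so it belongs to $K(w)$ by (G2). Therefore
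$$N^K_t(P)=\{zP/P(z)\mid z\in K(P/t),\ \max z\ge1\},\tag{8}$$
which is compact by (G3). ∎

**Proof of Proposition 1.** The set $N^K_t(P)$ contains $P$ and is compact by (8). It is convex because the cone generated by $K(P/t)$ is convex.

Splitting a point only rearranges $[z]_w$. For merging, let $u\in K$ be constant on each of two intervals, which we may take to be adjacent. Cut their union into $n$ equal intervals, and set $u$ to zero on the one, if any, whose interior contains the junction. Then average the $n$ cyclic shifts of these intervals.

By (G1) and (G2), the result lies in $K$. It is constant on the union, and this constant tends to the mean of $u$ there as $n\to\infty$. By (G3), merging two points preserves membership in $K$. Hence $N^K_t$ is a rule.

By (G2), $\lambda(z,c)\in K(bP/t,(1-b)/t)$ implies $\lambda z\in K(bP/t)$. The converse holds with $c=1/\lambda$. By Lemma 9(a), $(N^K_t)$ is therefore an orbit, and (4) follows from Lemma 9(b).

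Lemma 11 gives monotonicity, continuity and COR limits. To identify the limits, let $U$ be uniform on two points. Then $r_K(L)$ is the maximum of $\omega(\cdot,U)$ over $N^K_{1/(2L)}(U)$. The map $\omega(\cdot,U)$ is continuous with values in $[1,\infty]$, and its maximum over $C_\kappa(U)$ is $\kappa$. So the limits are $C_a$ and $C_{a'}$. ∎

**Proof of Theorem 2.** Let $d$ be an ordinal sum, and let $J=(a,a')$ be a gap. By Proposition 1, $d_{K_J}(Q,P)>0$ whenever $\omega(Q,P)>a$. Hence $\omega\in(a,a']$ implies $d\in(\log a,\log a']$. Since also $C_a\subseteq N^{K_J}_t\subseteq C_{a'}$, we obtain
$$B^\delta_d=C_{e^\delta}\ \text{ if }e^\delta\in F,\qquad B^\delta_d=N^{K_J}_{\psi_J^{-1}(\delta)}\ \text{ if }e^\delta\in J.\tag{9}$$
This family is continuous on the closure of each gap, by Proposition 1. At a point of $F$ approached from one side by points of $F$, continuity from that side follows from monotonicity and the continuity of $\kappa\mapsto C_\kappa$. So $d$ is admissible. Properties (M) and (C) follow from Proposition 1 and Lemma 9(b,d).

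For the converse we use an intermediate value principle.

**(IV)** *In a family of compact sets, or of rules, that is totally ordered by inclusion, a connected subfamily contains every member lying between two of its elements.*

Indeed, inclusion is preserved under limits, so a missing member would divide the subfamily into two non-empty relatively closed parts.

Let $d$ be stable, and let $\mathcal N_d$ be the set of rules $N$ with $N(P)\in\mathcal B_d(P)$ for all $P$.

*Step 1: every surjection $\pi$ maps $\mathcal B_d(P)$ onto $\mathcal B_d(\pi P)$.* By (M) and admissibility, the image is a connected subfamily of $\mathcal B_d(\pi P)$. It contains the smallest and the largest ball, so (IV) applies.

*Step 2: if $\pi_1,\pi_2:\mathcal X\to\mathcal Y$ satisfy $\pi_1P=\pi_2P=P'$, then $\pi_1M=\pi_2M$ for every $M\in\mathcal B_d(P)$.* By Step 1, $M$ is the first marginal of some $M'\in\mathcal B_d(P\otimes P')$. Let $M_i\in\mathcal B_d(P'\otimes P')$ be the image of $M'$ under $(x,y)\mapsto(\pi_ix,y)$.

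The exchange of coordinates $\sigma$ preserves $P'\otimes P'$, so $\sigma M_i$ and $M_i$ are nested. Since $\sigma^2$ is the identity, they are equal. The two marginals of $M_i$ therefore coincide. Thus $\pi_iM$ is the second marginal of $M'$, for both values of $i$.

*Step 3: every $M\in\mathcal B_d(P_0)$ equals $N(P_0)$ for some $N\in\mathcal N_d$.* In the compact space $\prod_P\mathcal B_d(P)$, the conditions $N(P_0)=M$ and $\pi N(P)=N(\pi P)$ are closed. So it suffices to satisfy finitely many of them, involving distinct measures $P_0,\dots,P_k$.

By Step 1, $M$ is the $0$-th marginal of a ball $M'$ around $P_0\otimes\dots\otimes P_k$. Let $N(P_i)=\mathrm{pr}_iM'$, where $\mathrm{pr}_i$ is the $i$-th projection. If $\pi P_i=P_j$, Step 2 applied to $\pi\circ\mathrm{pr}_i$ and $\mathrm{pr}_j$ gives $\pi N(P_i)=N(P_j)$.

*Step 4: $\mathcal N_d$ is compact and totally ordered, and its order intervals are connected.* It is a closed subset of the product above. If $N(P)\not\subseteq N'(P)$ and $N'(P')\not\subseteq N(P')$, then the balls $N(P\otimes P')$ and $N'(P\otimes P')$ are not nested, which is impossible.

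If $N\subsetneq N'$, choose $P$ with $N(P)\ne N'(P)$. By continuity some ball lies strictly between these two, and Step 3 gives a rule strictly between $N$ and $N'$. So the order is dense.

The order topology is Hausdorff and coarser than the compact topology of $\mathcal N_d$, so the two coincide. A compact, densely ordered space has connected intervals.

*Step 5: the ordinal sum.* By (C) and Lemma 9(b), each $T_b$ maps $\mathcal N_d$ into itself. The set $F=\{\kappa\mid C_\kappa\in\mathcal N_d\}$ is closed and contains $1$ and $\infty$.

If $N\in\mathcal N_d$ is not a COR rule, put
$$a=\max\{\kappa\in F\mid C_\kappa\subseteq N\},\qquad a'=\min\{\kappa\in F\mid N\subseteq C_\kappa\}.$$
Then $(a,a')$ is a gap, and $N$ lies strictly between $C_a$ and $C_{a'}$.

Now fix any gap $J=(a,a')$, and choose $N_0\in\mathcal N_d$ strictly between $C_a$ and $C_{a'}$. Suppose that $N_k\supseteq C_a$ has been chosen. The image of the order interval $[C_a,N_k]$ under $T_{1/2}$ is connected, and it contains $C_a$ and $T_{1/2}N_k\supseteq N_k$. By (IV), there is $N_{k+1}\in[C_a,N_k]$ with $T_{1/2}N_{k+1}=N_k$. Consequently
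$$R_t=T_{2^{-k}/t}N_k\qquad(2^{-k}\le t)$$
does not depend on $k$ and defines an orbit in $\mathcal N_d$, with $R_1=N_0$.

The maps $T_b$ preserve inclusion and fix $C_a$ and $C_{a'}$, so the orbit lies between these two rules. Its limits belong to $\mathcal N_d$ and are COR rules, so their parameters lie in $F\cap[a,a']=\{a,a'\}$. They enclose $N_0$, so they are $C_a$ and $C_{a'}$.

By (IV), the orbit contains every element of $\mathcal N_d$ strictly between $C_a$ and $C_{a'}$. By Lemma 11 and Proposition 1, $R_t=N^{K_J}_t$ for a generator $K_J$ of type $(a,a')$.

Let $d^*$ be an ordinal sum with these data. By (9), the rules $B^\delta_{d^*}$ are exactly the elements of $\mathcal N_d$. By Step 3, $\mathcal B_{d^*}(P)=\mathcal B_d(P)$ for every $P$. ∎

**Proof of Proposition 3.** The family $\mathcal N_d$ depends only on the equivalence class of $d$. For an ordinal sum, it consists of the rules (9), by Step 4 and (IV). If $N^{K_J}_t=C_\kappa$, then the orbit is constant from $t$ onwards, so $\kappa$ is the right endpoint of $J$. Hence $F=\{\kappa\mid C_\kappa\in\mathcal N_d\}$.

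Let $(R_t)$ and $(R'_t)$ be the orbits of two equivalent ordinal sums in the same gap. Choose a non-COR rule $N=R_s=R'_{cs}$. Then $R_t=R'_{ct}$ for $t\ge s$.

For $t<s$, the rule $R_t$ is not a COR rule, since otherwise it would equal $N$. So $R_t=R'_{t'}$ for some $t'$. Applying $T_{t/s}$ gives $R'_{t's/t}=N=R'_{cs}$. No $T_b$ with $b<1$ fixes $N$, so $t'=ct$. The two functions (2) are therefore proportional.

Finally, let $K$ have type $(1,a')$, and suppose that $d_{K'}=d_K$. Then $K$ and $K'$ have the same orbit and the same type. Let $z\in K'(w)$. For every $L>0$ we have $(z,1)\in K'(w,L)$, so $\lambda_L(z,1)\in K(w,L)$ for some $\lambda_L>0$.

By (G2), $\lambda_Lz\in K(w)$ and $(\lambda_L,1)\in K(L,L)$. The latter gives $1/r_K(L)\le\lambda_L\le r_K(L)$, so $\lambda_L\to1$ as $L\to\infty$. Hence $z\in K(w)$. By symmetry, $K=K'$. ∎

**Proof of Theorem 4.** (b)⇒(a). If $K$ has type $(a,a')$, take the ordinal sum with $F=[1,a]\cup[a',\infty]$, using $K$ in the gap. If $a=a'$, there is no gap and $N=C_a$.

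(a)⇒(c). By Step 5, $N$ is either $C_\kappa=T_{1/2}C_\kappa$ or $N^K_t=T_{1/2}N^K_{t/2}$.

(c)⇒(d). Let $z=Q/P$. By Lemma 9(a) and splitting, there is $c\in[\min z,\max z]$ with $(z,c1_{\mathcal X})\in\widehat{N'}(P/2,P/2)$. Exchange each $x\notin A$ with its copy, and condition on the first copy of $\mathcal X$. This gives $z1_A+c1_{A^c}\in\widehat N(P)$.

(d)⇒(b). If $N=C_\infty$, take $K=\{u\mid-1\le u\le0\}$. Otherwise $K=G(N,1)$ is a generator, and $N^K_1\subseteq N$.

Let $z\in\widehat N(P)$ be strictly positive, and regard it as a step function on $[0,1)$. For each finite partition into intervals on which $z$ is constant, (d) gives a non-empty compact set of suitable constants $c$. These sets decrease under refinement. So one $c\ge\min z$ satisfies $z1_A+c1_{[0,1)\setminus A}\in\widehat N$ for all elementary $A\subseteq[0,1)$.

Put $u=(z/c-1)1_{[0,1)}$. The restriction of $1+u$ to any elementary set of length $1$ has the distribution of one of the preceding functions divided by $c$. Hence $u\in K$. By density and closedness, $N\subseteq N^K_1$.

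The last assertion follows from $T_b=T_{1/2}T_{2b}$. ∎

**Proof of Proposition 5.** By (1), $Q\in N^{K_{p,q}}_t(P)$ if and only if, for some $\lambda>0$,
$$\sum_x(\lambda Q(x)-P(x))^+\le pt\quad\text{and}\quad\sum_x(P(x)-\lambda Q(x))^+\le qt.$$
If $qt\ge1$, then $\lambda=\min P$ works for every $Q$.

Otherwise let $\lambda_0=1+(p-q)t>0$. The first sum minus the second equals $\lambda-1$, so the two conditions are equivalent at $\lambda_0$. The first sum is non-decreasing in $\lambda$ and the second is non-increasing. Hence, if any $\lambda$ works, then so does $\lambda_0$. The second condition at $\lambda_0$ says that $P(A)-\lambda_0Q(A)\le qt$ for all $A$. ∎

**Proof of Corollary 6.** The set $N_h(P)$ is closed and convex, contains $P$, and satisfies $\pi N_h(P)\subseteq N_h(\pi P)$. Given $Q\in N_h(\pi P)$, let $Q'$ have density $(Q/\pi P)\circ\pi$ with respect to $P$. For an event $A$, put $\theta(y)=P(A\mid\pi=y)$. By Jensen's inequality,
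$$Q'(A)=\int_0^1Q(\theta>s)\,ds\ge\int_0^1h\big(\pi P(\theta>s)\big)\,ds\ge h(P(A)).$$
So $N_h$ is a rule, and the assertion about $T_bN_h$ follows from Theorem 4.

If $h$ has the stated form, apply Proposition 5 with $t=1$, $q=\alpha/\beta$ and $p=(1+\alpha-\beta)/\beta$.

Conversely, assume (d). Let $s_1<s_2<s_3<1$ with $h(s_1)>0$. On four points, let $P$ have cumulative sums $s_1,s_2,s_3,1$, and let $Q$ have cumulative sums $h(s_1),h(s_2),h(s_3),1$. Since $h\circ P$ is 2-monotone, $Q$ is one of the extreme points of $N_h(P)$ (see [9, Eq. (2) and Sec. 3]).

For $j\in\{2,3\}$, replace $Q(x_j)$ by $cP(x_j)$, with $c$ given by (d), and let $S$ be the new total mass. The constraint on $\{x_1\}$ gives $h(s_1)/S\ge h(s_1)$. The constraint on $\{x_1,x_2,x_3\}$ gives $(1-h(s_3))/S\le1-h(s_3)$, where $h(s_3)\le s_3<1$. So $S=1$.

Thus the chords of $h$ over $[s_1,s_2]$ and $[s_2,s_3]$ both have slope $c$, and $h$ is affine on $\{s<1\mid h(s)>0\}$. Since $h$ is continuous on $[0,1)$ and $0\le h(s)\le s$, it has the stated form. ∎

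**Proof of Proposition 7.** Write $f(z)=\max_i(\alpha_i+\beta_iz)$. There is $m>0$ with $f(z)\ge m|z-1|$, so $r_{K_f}(L)\to1$ as $L\to\infty$. Also, $(1,0)\in K_f(L,L)$ for small $L$. Thus $K_f$ has type $(1,\infty)$.

For every $\gamma>0$, the function $d_f^\gamma$ is the ordinal sum with $F=\{1,\infty\}$ and $\psi(t)=t^\gamma$, so it is stable. Each $K_f(w)$ is a polytope, and hence so are the balls.

Convexity of the balls gives Ax.4 in the first argument. The sum in (6) equals
$$\sum_x\max_i\big(\alpha_iP(x)+\beta_i\lambda Q(x)\big),\tag{10}$$
which is jointly convex in $(\lambda,P)$. So $d_f$ is convex in $P$, which gives Ax.4 in the second argument.

The sum (10) is at least $m\|\lambda Q-P\|_1$. This norm is at least $|\lambda-1|$ and at least $\|Q-P\|_1-|\lambda-1|$. Therefore
$$d_f(Q,P)\ge\tfrac m2\|Q-P\|_1,\tag{11}$$
and Ax.1 follows, since $d_f(P,P)=0$.

Letting $\lambda\to0$ shows that $d_f\le f(0)$, so the infimum in (6) may be restricted to $\lambda\le1+f(0)/m$. By (10), $d_f$ is then Lipschitz in each argument for $\|\cdot\|_1$, with a constant depending only on $f$. This gives Ax.5.

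Let $s=d_f(P_1,P_2)$ and $t=d_f(P_2,P_3)$. By the Lipschitz bound and (11), there is $C\ge1$, depending only on $f$, such that
$$d_f(P_1,P_3)\le\min\{s+Ct,\ t+Cs\}.$$
Take $\gamma=1/C$. If $s\ge t$ and $s>0$, Bernoulli's inequality gives
$$(s+Ct)^\gamma\le s^\gamma(1+t/s)\le s^\gamma+t^\gamma .$$
The case $t>s$ is symmetric, and $s=t=0$ is trivial. This proves Ax.2.

Finally, if $d_f$ and $d_g$ are equivalent, Proposition 3 gives $d_f=c\,d_g=d_{cg}$ for some $c>0$, and then $K_f=K_{cg}$. A single value $z$ with weight $L$ belongs to $K_f(L)$ exactly when $Lf(z)\le1$. Hence $f=cg$. ∎
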